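# Sharp Moment Conditions for Robust Factor Analysis with Group Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many moments are needed by the procedure of He, Ma, Wang and Wang (2024) for elliptical factor models with latent groups. The procedure clusters robustly estimated loadings, but then uses least squares twice: to choose the number of groups and to re-estimate the loadings. These two steps behave in opposite ways. The information criterion is consistent with no moment condition at all, although it can fail when minimized over all partitions. The re-estimation is not robust, and grouping can make the loadings less accurate even under finite variance. For $N$ series, $T$ periods and Gaussian scale mixtures, the squared-error rate $1/T+1/N^2$, previously stated under second moments, holds for all growth rates if and only if a weak moment of order $8/3$ is finite. The minimax rate $1/(NT)+1/N^2$ holds if and only if the fourth moment is finite. A studentized re-estimation attains it without any moments.

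## 1 Introduction

Factor models summarize a large panel by a few latent series and are a standard tool in economics and finance. The classical theory of principal component estimation (Bai and Ng, 2002; Bai, 2003) requires at least four moments, which financial data often appear to lack.

Elliptical models offer a way around this requirement, because the spatial Kendall's tau matrix has the same eigenvectors as the scatter matrix (Marden, 1999; Fan, Liu and Wang, 2018). The resulting robust two-step (RTS) estimator of He et al. (2022) has squared error $O_p(1/T+1/N^2)$ without any moments. Cen, Yan and Cho (2026) reach the same rate by a different method.

Additionally, many units may share one loading vector. Tu and Wang (2023) find such groups by agglomerative hierarchical clustering (AHC), count them by an information criterion, and refit the loadings by least squares. He, Liu, Pan and Wang (2024) refine this approach under fourth moments. For matrix-valued data, Chen et al. (2026) obtain the analogue of the rate $1/(NT)+1/N^2$ up to logarithms, assuming exponential-type tails and known numbers of groups. The closest work is He, Ma, Wang and Wang (2024), henceforth HMWW. They start the procedure of Tu and Wang from the RTS estimator, and report consistency and an efficiency gain under a second moment condition.

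The goal of this paper is to find out whether the robustness of the first step survives the two least-squares steps that follow. Our contributions are threefold. Firstly, the unchanged criterion selects the true groups for arbitrary radii, and for fixed group separation it needs only $\log N=o(T)$ in place of $N=o(T)$. The usual argument, a bound over all partitions, cannot prove this. We show instead that the RTS estimator reveals too little about any single period for AHC to overfit it. Secondly, we bound the error of the refit from both sides. This yields the thresholds $8/3$ and $4$, and shows that Theorem 3.2 of HMWW needs a stronger hypothesis than the one stated. Finally, a reweighting of the refit removes the moment conditions altogether.

Section 2 describes the model and the procedure, Section 3 states the results, Section 4 gives examples and Section 5 concludes. The proofs are in Appendices A–C.

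We close with some notation. The norms $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $P_A$ is the projection on the column space of $A$. We write $X\lesssim_p Y$ if $X/Y=O_p(1)$, and $X\asymp_pY$ if this holds in both directions. Limits are taken as $N,T\to\infty$. The positive constants $c,C$ may change between lines.

## 2 Models and Methodology

### 2.1 Model Setup

We observe
$$y_t=\Lambda f_t+\epsilon_t\in\mathbb R^N,\qquad t=1,\dots,T,$$
where $\Lambda=(\lambda_1,\dots,\lambda_N)^\top$ has $m$ columns and $m$ is fixed and known. Put $Y=(y_1,\dots,y_T)^\top$. The units fall into unknown groups $\mathcal G_1,\dots,\mathcal G_{K_0}$, and $\lambda_i=\lambda_{\mathcal G,k}$ for $i\in\mathcal G_k$. Let
$$\zeta=\min_{k\ne l}\|\lambda_{\mathcal G,k}-\lambda_{\mathcal G,l}\|>0,$$
with $\zeta=1$ if $K_0=1$.

We identify a partition with the orthogonal projection that averages a vector over its classes. The true partition is $\Pi$, so $\Pi\Lambda=\Lambda$. The loss of an estimate $\Lambda'$ is
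$$\mathcal D(\Lambda')=\|P_{\Lambda'}-P_\Lambda\|_F^2 .$$

### 2.2 A clustering algorithm

Let $u_{ts}=(y_t-y_s)/\|y_t-y_s\|$. The spatial Kendall's tau matrix is $\mathbf K=\operatorname{avg}u_{ts}u_{ts}^\top$, where avg is the average over pairs $t\neq s$. The RTS estimator $\tilde\Lambda$ consists of its $m$ leading eigenvectors multiplied by $\sqrt N$. The estimated factors are $\tilde F=(\tilde f_1,\dots,\tilde f_T)^\top=Y\tilde\Lambda/N$.

AHC starts from singletons. It repeatedly merges the two classes $\mathcal A,\mathcal A'$ that minimize $\max_{i\in\mathcal A,j\in\mathcal A'}\|\tilde\lambda_i-\tilde\lambda_j\|_1$, breaking ties by index. Let $\Pi_K$ be the partition with $K$ classes on this path.

### 2.3 Estimation Procedure

For a partition $P$, the least-squares loadings are $PY^\top\tilde F(\tilde F^\top\tilde F)^{-1}$, and the mean squared residual is
$$S(P)=(NT)^{-1}\|Y-P_{\tilde F}YP\|_F^2 .$$
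Given a fixed $\bar K\ge K_0$ and a deterministic penalty $\rho$, HMWW compute
$$\hat K=\arg\min_{K\le\bar K}\{\log S(\Pi_K)+K\rho\},\qquad \hat\Lambda=\Pi_{\hat K}Y^\top\tilde F(\tilde F^\top\tilde F)^{-1}.$$

We also consider the studentized refit
$$\check\Lambda=\Pi_{\hat K}\Big(\sum_t\frac{y_t\tilde f_t^\top}{s_t^2}\Big)\Big(\sum_t\frac{\tilde f_t\tilde f_t^\top}{s_t^2}\Big)^{-1},\qquad s_t=\|(I-\Pi_{\hat K})y_t\|.$$
Normalizing elliptical observations is a classical device (Tyler, 1987). Here the groups supply a scale that contains no factor component. The oracle versions $\hat\Lambda^*$ and $\check\Lambda^*$ use $\Pi$ in place of $\Pi_{\hat K}$.

## 3 Asymptotic theory

The following assumptions are in force throughout.

**Assumption 1.** The vectors $\gamma_t\sim\mathcal N(0,I_{m+N})$ are independent, and
$$\binom{g_t}{z_t}=\begin{pmatrix}I_m&0\\0&\Sigma^{1/2}\end{pmatrix}\gamma_t,\qquad \binom{f_t}{\epsilon_t}=\frac{\xi_t}{\|\gamma_t\|}\binom{g_t}{z_t}.$$
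The radii $(\xi_1,\dots,\xi_T)$ are positive and independent of $(\gamma_1,\dots,\gamma_T)$.

**Assumption 2.** The eigenvalues of $\Lambda^\top\Lambda/N$ and of $\Sigma$ are bounded away from zero and infinity.

**Assumption 3.** $K_0$ is fixed and $\min_k|\mathcal G_k|\ge cN$.

These conditions cover the elliptical model of HMWW. The radii may be dependent, nonstationary and without moments. They enter the results through their sample kurtosis
$$\kappa=\frac{T\sum_t\xi_t^4}{(\sum_t\xi_t^2)^2}\in[1,T].$$

**Remark 3.1.** Assumption 6 of HMWW is presented as weak dependence between factors and errors, but in this model it is a fourth moment condition. It bounds the average over $i$ of the following quantity, computed for i.i.d. radii:
$$\mathbb E\Big\|T^{-1/2}\sum_tf_t\epsilon_{it}\Big\|^2=\frac{m\,\Sigma_{ii}\,\mathbb E\xi_1^4}{(m+N)(m+N+2)}.$$
Their Theorem 3.3, on the consistency of $\hat K$, assumes it. Their Theorem 3.2, on the refit, is stated without it, although the proof uses it.

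**Proposition 1.**

(a) If $\log N=o(T)$, there is a matrix $H_0$ with $\|H_0\|+\|H_0^{-1}\|=O_p(1)$ such that
$$\max_i\|\tilde\lambda_i-H_0^\top\lambda_i\|^2=O_p(\log N/T+1/N).$$

(b) We have $1/T\lesssim_p\mathcal D(\tilde\Lambda)\lesssim_p1/T+1/N^2$. If $\Sigma=\sigma^2I$, the term $1/N^2$ can be omitted.

For i.i.d. radii, entrywise bounds like (a) appear in Fan, Liu and Wang (2018), and the upper bound in (b) is due to He et al. (2022). We use these as tools. Our first main result concerns the criterion.

**Theorem 3.1.** Suppose that
$$\frac{\log N}{T}=o(\zeta^2),\qquad \frac1T+\frac{\log N}{N}=o(\rho),\qquad \rho=o(\zeta^2).$$
Then $\mathbb P(\hat K=K_0,\ \Pi_{\hat K}=\Pi)\to1$, whatever the radii.

In particular, both refits then equal their oracle versions with probability tending to one. Besides four moments, HMWW need $N/T+N^{-1/2}=o(\zeta^2)$ and $\min(N,T)^{-1/2}=o(\rho)$.

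The criterion itself is not robust. The next result shows that it fails if partitions are chosen to minimize the residual sum of squares, as in grouped fixed effects estimation (Bonhomme and Manresa, 2015).

**Proposition 2.** Suppose that $1/N+1/T=o(\rho)$ and $\rho T/\kappa\to0$ in probability. With probability tending to one, some refinement $\Pi'$ of $\Pi$ with $K_0+1$ classes satisfies
$$\log S(\Pi')+(K_0+1)\rho<\log S(\Pi)+K_0\rho .$$

We turn to the refit. Assumption 2 implies $K_0\ge m$. If $K_0=m$, the groups determine the loading space, so we consider $K_0>m$.

**Theorem 3.2.** If $K_0>m$, then
$$\frac{\kappa}{NT}\lesssim_p\mathcal D(\hat\Lambda^*)\lesssim_p\frac{\kappa}{NT}+\frac1{N^2}.$$
If moreover $\Sigma=\sigma^2I$, then
$$\mathcal D(\hat\Lambda^*)/\mathcal D(\tilde\Lambda)\asymp_p\kappa/N .$$

Thus the refit is always consistent. For spherical errors it improves on the ungrouped estimator when $\kappa/N\to0$, and it is worse when $\kappa/N\to\infty$. The reason is that $\hat\Lambda^*$ spans the same space as $\Pi Y^\top Y\tilde\Lambda$. Averaging by $\Pi$ gains a factor $N$, while multiplying by the sample covariance matrix loses a factor $\kappa$.

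**Theorem 3.3.** Fix a sequence of parameters, indexed by $N$, with $K_0>m$. Let $(f_t,\epsilon_t)$ be distributed as $r_t(g_t,z_t)$, where the $r_t$ are i.i.d. copies of a fixed positive variable $r$, independent of the Gaussian vectors.

(a) The bound $\mathcal D(\hat\Lambda^*)=O_p(1/T+1/N^2)$ holds along every sequence $N,T\to\infty$ if and only if
$$\sup_{x>0}x^{8/3}\,\mathbb P(r>x)<\infty .$$

(b) The bound $\mathcal D(\hat\Lambda^*)=O_p(1/(NT)+1/N^2)$ holds along every such sequence if and only if $\mathbb Er^4<\infty$.

Part (a) remains true for the loss $\max_i\|\hat\lambda_i^*-\hat H^\top\lambda_i\|^2$, where $\hat H$ is any matrix with $N^{-1}\|\tilde\Lambda-\Lambda\hat H\|_F^2=O_p(1/T+1/N^2)$.

The rotation used by HMWW has this property, by Theorem 3.1 of He et al. (2022). Hence (a) is the exact condition for the conclusion of their Theorem 3.2 in this class of distributions.

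For the last result, put $B=\Lambda/\sqrt N$ and choose $Q$ with orthonormal columns such that $\Pi=P_\Lambda+QQ^\top$. A grouped estimate $\Lambda'$ with small loss spans the same space as $B+Q\Gamma(\Lambda')$ for a unique $(K_0-m)\times m$ matrix $\Gamma(\Lambda')$. Its loss is of the same order as $\|\Gamma(\Lambda')\|_F^2$.

**Theorem 3.4.** Let $K_0>m$. Whatever the radii,
$$\Gamma(\check\Lambda^*)=\frac{Q^\top\Sigma B(B^\top B)^{-1}+o_p(1)}{N}+\frac{(Q^\top\Sigma Q)^{1/2}Z_{NT}}{\sqrt{NT}},$$
where $Z_{NT}$ converges in law to a matrix of independent standard normal variables. Hence $\mathcal D(\check\Lambda^*)=O_p(1/(NT)+1/N^2)$. No estimator has a loss of smaller order for all parameter sequences satisfying the assumptions, even with Gaussian data and known groups.

## 4 Examples

**Example 4.1.** Let $(f_t,\epsilon_t)$ be i.i.d. multivariate $t_\nu$, with $\Sigma=I$ and $K_0>m$. The classical limit theorems for sums of heavy-tailed variables give the order of $\kappa$, and Theorem 3.2 gives the last column.

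| Degrees of freedom | Order of $\kappa$ | $\mathcal D(\hat\Lambda^*)/\mathcal D(\tilde\Lambda)\to\infty$ when |
|---|---|---|
| $\nu>4$ | $1$ | never |
| $\nu=4$ | $\log T$ | $N=o(\log T)$ |
| $2<\nu<4$ | $T^{4/\nu-1}$ | $N=o(T^{4/\nu-1})$ |
| $\nu=2$ | $T/\log^2T$ | $N=o(T/\log^2T)$ |
| $\nu<2$ | $T$ | $N=o(T)$ |

For $\nu<2$, every penalty allowed by Theorem 3.1 also satisfies the conditions of Proposition 2. The criterion then succeeds along the AHC path and fails over all partitions.

**Example 4.2.** Take $\nu=5/2$, $\Sigma=I$, one factor, two equal groups with loadings 1 and 2, $T=N^2$ and $\rho=N^{-1/4}$. The variance is finite, the stated hypotheses of Theorem 3.2 of HMWW hold, and the groups are recovered with probability tending to one. Nevertheless,
$$\mathcal D(\tilde\Lambda)\asymp_pT^{-1},\qquad \mathcal D(\hat\Lambda)\asymp_pT^{-9/10}.$$
So the rate $T^{-1}$ asserted there fails for every choice of rotation. For $\nu=3$ the asserted rate is correct, although Assumption 6 of HMWW fails.

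## 5 Discussion

After a Kendall's tau start, selecting the groups needs no moments. The least-squares refit needs a weak moment of order $8/3$ to keep the ungrouped rate and four moments to be rate optimal. The studentized refit needs none.

Our results are asymptotic and concern the loadings, whereas the simulations of HMWW measure the common component. Their data-dependent penalty is not covered by Theorem 3.1. We do not know whether the term $\log N/N$ in that theorem can be reduced. It would also be interesting to allow a separate radius for each group.

## Appendix A: Auxiliary lemmas

We prove all statements, apart from Theorem 3.3, for an arbitrary deterministic array of radii. They then hold uniformly over arrays, since otherwise a diagonal choice would give a counterexample. They extend to random radii by conditioning.

Put $\delta^2=1/N+1/T$, $e_t=z_t/\sqrt N$ and $x_t=Bg_t+e_t$. Write the spectral decomposition
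$$\operatorname{Cov}(x_t)=BB^\top+\Sigma/N=U\Omega_1U^\top+U_\perp\Omega_2U_\perp^\top,$$
where $U$ contains the $m$ leading eigenvectors. By Weyl's inequality, $\Omega_1$ and $N\Omega_2$ have eigenvalues in $[c,C]$. With $R=B^\top U\Omega_1^{-1}$,
$$\|U-BR\|=\|\Sigma U\Omega_1^{-1}\|/N=O(1/N),\tag{A.1}$$
so $R$ and $R^{-1}$ are bounded.

Let $h_t=U^\top x_t$ and $w_t=U_\perp^\top x_t$. The entries of $\Omega_2^{-1/2}w_t$ are orthonormal coordinates of $\gamma_t$. Let $\nu_t$ be the squared length of the remaining part of $\gamma_t$. Then $(h_t,\nu_t)$ is independent of $w_t$, and
$$y_t=\sqrt N\,\xi_t\,\frac{Uh_t+U_\perp w_t}{(\nu_t+w_t^\top\Omega_2^{-1}w_t)^{1/2}}.\tag{A.2}$$
In the basis $(U,U_\perp)$, write $u_{ts}=(a_{ts},b_{ts})$ and denote the blocks of $\mathbf K$ by $\mathbf K_{jk}$.

**Lemma A.1.** For some $c_0>0$, $\mathbb P(\mathbf K_{11}\succeq2c_0I)\to1$. Moreover, $\|\mathbf K_{21}\|_F=O_p(T^{-1/2})$ and $\|\mathbf K_{22}\|=O_p(\delta^2)$. If $\log N=o(T)$ and $v^\top$ ranges over the rows of $U_\perp$, then
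$$\max_v\|v^\top\mathbf K_{21}\|^2=O_p\Big(\frac{\log N}{NT}\Big),\qquad\max_vv^\top\mathbf K_{22}v=O_p(1/N).$$

Call a Kendall matrix *separated* if $\mathbf K_{11}\succeq c_0I$ and $\|\mathbf K_{21}\|+\|\mathbf K_{22}\|\le c_0/10$. Its leading eigenspace is then spanned by $U+U_\perp\Theta$ for a unique $\Theta$, and $\|\Theta\|\le1$. The eigengap is at least $0.8c_0$. Hence $\Theta$ is a smooth function of $\mathbf K$, and by the Davis–Kahan theorem it is locally Lipschitz in Frobenius norm, with a constant free of $N$. Invariance of the eigenspace gives
$$\mathbf K_{21}+\mathbf K_{22}\Theta=\Theta(\mathbf K_{11}+\mathbf K_{12}\Theta).\tag{A.3}$$
Together with Lemma A.1, this yields
$$\tilde\Lambda=\sqrt N(U+U_\perp\Theta)J,\qquad\|\Theta\|_F=O_p(T^{-1/2}),\qquad J^\top J\to_pI.\tag{A.4}$$
We set $\Theta=0$ whenever it is undefined.

For an $(N-m)\times m$ matrix $E$, replace every $w_t$ in (A.2) by $w_t(E)=w_t+Eh_t$. Denote the resulting quantities by $\mathbf K(E)$ and $\Theta(E)$.

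**Lemma A.2.** Fix $M$. With probability tending to one, $\mathbf K(E)$ is separated throughout the ball $\|E\|_F\le M/\sqrt T$. On this ball, the map $E\mapsto\Theta(E)-E$ has Lipschitz constant $O_p(\delta)$ in Frobenius norm.

Next, regress $w_t$ on $h_t$:
$$V=\sum_th_th_t^\top,\qquad D=\sum_tw_th_t^\top V^{-1},\qquad w_t^\circ=w_t-Dh_t .$$
Let $\mathcal H$ be the $\sigma$-field generated by all $(h_t,\nu_t)$, and let $\mathcal F$ be generated by $\mathcal H$ and all $w_t^\circ$. Given $\mathcal F$, the matrix $\Omega_2^{-1/2}DV^{1/2}$ has independent standard normal entries. In particular, $c\le T\|D\|_F^2\le C$ with probability tending to one.

The function $\Phi(D')=\Theta(D'-D)$ is computed from the vectors $w_t^\circ+D'h_t$. It is therefore $\mathcal F$-measurable, and $\Phi(D)=\Theta$.

**Lemma A.3.** Let $X\sim\mathcal N(0,I_d)$, let $\eta:\mathbb R^d\to\mathbb R^d$ have Lipschitz constant $\ell\le1/2$, and let $\Psi$ be bounded and measurable. Then
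$$\mathbb E\Psi(X+\eta(X))\le\log\mathbb Ee^{\Psi(X)}+\tfrac12\mathbb E\|\eta(X)\|^2+d\ell^2 .$$

The two refits weight the Gaussian vectors $x_t$ in proportion to $p_t\omega_t$, where
$$p_t=\frac{\xi_t^2}{\sum_s\xi_s^2},\qquad\omega_t=\frac{m+N}{\|\gamma_t\|^2}\qquad\text{for }\hat\Lambda^*,\tag{A.5}$$
$$p_t=\frac1T,\qquad\omega_t=\frac{\operatorname{tr}\{(I-\Pi)\Sigma\}}{\|(I-\Pi)z_t\|^2}\qquad\text{for }\check\Lambda^*.\tag{A.6}$$
In both cases $\omega_t$ is even in $g_t$. Moment bounds for Gaussian quadratic forms and inverse chi-square variables give $\mathbb E|\omega_t-1|^4=O(N^{-2})$. Put $\theta=\sum_tp_t^2\ge1/T$, so that $\theta=\kappa/T$ under (A.5).

**Lemma A.4.** Under (A.5),
$$\sum_tp_t\omega_t\|\Pi_{\bar K}U_\perp w_t\|^2=O_p(1/T+\log N/N).$$

For two series of vectors, write $\langle a,b\rangle=\sum_tp_t\omega_ta_tb_t^\top$. Define
$$B^+=(B^\top B)^{-1}B^\top,\quad W=(\tilde\Lambda^\top B)^{-1}\tilde\Lambda^\top,\quad\tilde g_t=Wx_t=g_t+We_t,\quad v_t=Q^\top z_t .$$

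**Lemma A.5.** Under either (A.5) or (A.6), the following hold.

(a) $\|W-B^+\|=O_p(T^{-1/2}+N^{-1})$, $\ \sum_tp_t\omega_t\|\tilde g_t-g_t\|^2=O_p(\delta^2)$, and $\langle\tilde g,\tilde g\rangle=I+O_p(\sqrt\theta+\delta)$.

(b) The matrices $\langle e,\tilde g\rangle\langle\tilde g,\tilde g\rangle^{-1}$ and $\langle v,\tilde g\rangle\langle\tilde g,\tilde g\rangle^{-1}$ have norm $O_p(1)$.

(c) For a deterministic $\Gamma_N=Q^\top\Sigma B(B^\top B)^{-1}+o(1)$,
$$\langle v,\tilde g\rangle=N^{-1/2}\Gamma_N+\sum_tp_tv_tg_t^\top+o_p(\sqrt\theta).$$
If $\Sigma=\sigma^2I$, then $\Gamma_N=0$.

Lower bounds use the following consequence of Markov's inequality. For nonnegative variables $X_j$ and deterministic probability weights $\pi_j$,
$$\mathbb P\Big(\sum_j\pi_jX_j<x/2\Big)\le\mathbb P\Big(\sum_j\pi_j1\{X_j<x\}>1/2\Big)\le2\max_j\mathbb P(X_j<x).\tag{A.7}$$

## Appendix B: Proof of the main results

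### B.1 Proof of Proposition 1

(a) Take $H_0=RJ$. By (A.4),
$$\tilde\Lambda-\Lambda H_0=\sqrt N(U-BR)J+\sqrt NU_\perp\Theta J .$$
The rows of the first term are $O_p(N^{-1/2})$ uniformly, by (A.1). Since $\mathbf K_{22}^2\preceq\mathbf K_{22}$, equation (A.3) gives
$$\|v^\top\Theta\|\le C\|v^\top\mathbf K_{21}\|+C(v^\top\mathbf K_{22}v)^{1/2}\|\Theta\|.$$
By Lemma A.1, the rows of the second term are therefore $O_p(\sqrt{\log N/T})$ uniformly.

(b) By (A.1), the loading space is spanned by $U+U_\perp\Theta_\Lambda$ for a deterministic $\Theta_\Lambda=O(1/N)$, which vanishes if $\Sigma=\sigma^2I$. We have $\mathcal D(\tilde\Lambda)\asymp_p\|\Theta-\Theta_\Lambda\|_F^2$, so (A.4) gives the upper bounds.

By Lemma A.2, $\Theta=\Phi(0)+D+o_p(T^{-1/2})$. Anderson's inequality says that shifting a centered Gaussian vector cannot increase the probability of a centered ball. Thus, given $\mathcal F$, the variable $\|\Phi(0)-\Theta_\Lambda+D\|_F$ is stochastically larger than $\|D\|_F$. The lower bound follows. ∎

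### B.2 Proof of Theorem 3.1

By Proposition 1(a), with probability tending to one every distance within a group is smaller than every distance between groups. On this event AHC merges only within groups until $K_0$ classes remain, so $\Pi_{K_0}=\Pi$. We work on this event.

Use the weights (A.5), and let $\bar Y$ have rows $\sqrt{p_t\omega_t}\,x_t^\top$. It is a scalar multiple of $Y$. Scaling does not affect the criterion, so we may take
$$S(P)=\|\bar Y\|_F^2-\|P_{\tilde F}\bar YP\|_F^2 .$$
We have $\|\bar Y(I-\Pi)\|_F^2\le S(\Pi)\le\|\bar Y\|_F^2$. Hence (A.7) and Markov's inequality give $S(\Pi)\asymp_p1$.

*Too many groups.* For $K_0<K\le\bar K$, the partitions are nested, so
$$\begin{aligned}0\le S(\Pi)-S(\Pi_K)&\le\|\bar Y(\Pi_{\bar K}-\Pi)\|_F^2\\&\le2\|(I-\Pi)U\|^2\sum_tp_t\omega_t\|h_t\|^2+2\sum_tp_t\omega_t\|\Pi_{\bar K}U_\perp w_t\|^2 .\end{aligned}$$
By (A.1) and Lemma A.4, this is $o_p(\rho)$. Hence $\log S(\Pi)-\log S(\Pi_K)=o_p(\rho)$, which is smaller than the additional penalty.

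*Too few groups.* We have $\Pi-\Pi_{K_0-1}=\phi\phi^\top$, where the unit vector $\phi$ is proportional to $1_{\mathcal G_k}/|\mathcal G_k|-1_{\mathcal G_l}/|\mathcal G_l|$ for some $k\ne l$. There are finitely many pairs, so we may treat $\phi$ as deterministic. By Assumption 3, $b=B^\top\phi$ satisfies $\|b\|\ge c\zeta$.

For a scalar series write $|a|_*=\langle a,a\rangle^{1/2}$. The vector $(\sqrt{p_t\omega_t}\,b^\top\tilde g_t)_t$ lies in the column space of $\tilde F$. Therefore
$$\|P_{\tilde F}\bar Y\phi\|\ge|b^\top\tilde g|_*-|\phi^\top x-b^\top\tilde g|_*\ge|b^\top g|_*-2|b^\top(\tilde g-g)|_*-|\phi^\top e|_* .$$
On the right, the first term is $\gtrsim_p\|b\|$ by (A.7). The second is $O_p(\delta\|b\|)$ by Lemma A.5(a), and the third is $O_p(N^{-1/2})=o_p(\zeta)$. So for $K<K_0$,
$$S(\Pi_K)-S(\Pi)\ge\|P_{\tilde F}\bar Y\phi\|^2\gtrsim_p\zeta^2 .$$
Thus $\log S(\Pi_K)-\log S(\Pi)\gtrsim_p\zeta^2$, which dominates $K_0\rho$. ∎

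### B.3 Proof of Proposition 2

Use (A.5) and let $\psi=\sum_tp_tg_{t1}e_t$. Given the $g_t$, this vector is $\mathcal N(0,s^2\Sigma/N)$, where $s^2=\sum_tp_t^2g_{t1}^2\asymp_p\theta$. Form $\Pi'$ by splitting $\mathcal G_1$ according to the sign of $\psi_i$. By (A.7),
$$\|\Pi'\psi\|\ge|\mathcal G_1|^{-1/2}\sum_{i\in\mathcal G_1}|\psi_i|\gtrsim_p\sqrt\theta .$$
On the other hand, $\|\Pi\psi\|=O_p(\sqrt{\theta/N})$. Hence $\|(\Pi'-\Pi)\psi\|\gtrsim_p\sqrt\theta$, and in particular the split is nontrivial.

Let $\tilde g_{\cdot1}$ be the series of first coordinates of $\tilde g_t$. By Lemma A.5(a) and the Cauchy–Schwarz inequality, $\|\langle e,\tilde g_{\cdot1}\rangle-\psi\|=O_p(\delta)=o_p(\sqrt\theta)$. Since $(\Pi'-\Pi)B=0$, projecting on this one regressor gives, in the scaling of B.2,
$$S(\Pi)-S(\Pi')\ge\frac{\|(\Pi'-\Pi)\langle e,\tilde g_{\cdot1}\rangle\|^2}{\langle\tilde g_{\cdot1},\tilde g_{\cdot1}\rangle}\gtrsim_p\theta .$$
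The claim follows from $S(\Pi)=O_p(1)$ and $\rho=o(\theta)$. ∎

### B.4 Proof of Theorem 3.2

Let $H=(\tilde\Lambda^\top\Lambda/N)^{-1}$. Both $H$ and $H^{-1}$ are $O_p(1)$. Since $\tilde f_t=\xi_tH^{-1}\tilde g_t/\|\gamma_t\|$,
$$\hat\Lambda^*=\sqrt N\,\Pi\langle x,\tilde g\rangle\langle\tilde g,\tilde g\rangle^{-1}H .$$
Substituting $\Pi x_t=B\tilde g_t-B(W-B^+)e_t+Qv_t/\sqrt N$ gives
$$\hat\Lambda^*=\{\Lambda(I-\Xi)+Q\langle v,\tilde g\rangle\langle\tilde g,\tilde g\rangle^{-1}\}H,\tag{B.1}$$
where $\Xi=(W-B^+)\langle e,\tilde g\rangle\langle\tilde g,\tilde g\rangle^{-1}=O_p(T^{-1/2}+N^{-1})$ by Lemma A.5. Consequently,
$$\Gamma(\hat\Lambda^*)=N^{-1/2}\langle v,\tilde g\rangle\langle\tilde g,\tilde g\rangle^{-1}(I-\Xi)^{-1}.\tag{B.2}$$

By Lemma A.5(b), this is always $O_p(N^{-1/2})$. That proves the upper bound along subsequences on which $\theta$ stays away from zero. Along subsequences with $\theta\to0$, parts (a) and (c) give
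$$\Gamma(\hat\Lambda^*)=O_p(\|\Gamma_N\|/N+\sqrt{\theta/N}).$$
The upper bound follows, without the term $1/N^2$ if $\Sigma=\sigma^2I$.

For the lower bound, condition on the $g_t$. The $(1,1)$ entry of $\sum_tp_tv_tg_t^\top$ is then normal, with variance at least $c\sum_tp_t^2g_{t1}^2\gtrsim_p\theta$. After any deterministic shift, its absolute value is still $\gtrsim_p\sqrt\theta$. Lemma A.5(c) gives $\|\langle v,\tilde g\rangle\|\gtrsim_p\sqrt\theta$. Since $\langle\tilde g,\tilde g\rangle=O_p(1)$, equation (B.2) gives $\|\Gamma(\hat\Lambda^*)\|\gtrsim_p\sqrt{\theta/N}$.

The statement on the ratio follows from Proposition 1(b). ∎

### B.5 Proof of Theorem 3.3

The data have the law of Assumption 1 with $\xi_t^2=r_t^2\chi_t^2$, where the $\chi_t^2$ are independent chi-square variables with $m+N$ degrees of freedom. Conditionally on the $r_t$, Markov's inequality and (A.7) give
$$\kappa\asymp_p\kappa_r:=T\sum_tr_t^4\Big/\Big(\sum_tr_t^2\Big)^2 .$$
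By Theorem 3.2, the property in (a) is equivalent to $\kappa_r=O_p(\sqrt T)$. For necessity take $N=\lceil\sqrt T\rceil$, and for sufficiency use $2/(N\sqrt T)\le1/T+1/N^2$. Likewise, taking $N=T$, the property in (b) is equivalent to $\kappa_r=O_p(1)$.

*Sufficiency in (a).* The condition gives $\mathbb Er^2<\infty$ and $\mathbb P(r^4>x)\le Cx^{-2/3}$. Hence
$$\mathbb P(\max_tr_t^4>MT^{3/2})\le CM^{-2/3},\qquad\mathbb E\min(r^4,MT^{3/2})\le CM^{1/3}T^{1/2}.$$
So $\sum_tr_t^4=O_p(T^{3/2})$, and the law of large numbers gives $\kappa_r=O_p(\sqrt T)$.

*Necessity in (a).* Put $X_t=r_t^2$. Then $\kappa_r=O_p(\sqrt T)$ implies $\max_tX_t/\sum_tX_t=O_p(T^{-1/4})$. Define
$$\mu(x)=\mathbb E\min(X_1,x),\qquad\tau_T=\inf\{x:\mathbb P(X_1>x)\le1/T\}.$$
With probability at least $1-e^{-1}-1/4>0$, we have both $\max_tX_t\ge\tau_T$ and $\sum_t\min(X_t,\tau_T)\le4T\mu(\tau_T)$. On this event,
$$\sum_tX_t\big/\max_tX_t\le\sum_t\min(X_t/\tau_T,1)\le4T\mu(\tau_T)/\tau_T .$$
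Therefore $\tau_T/\mu(\tau_T)\le CT^{3/4}$.

Given $x>0$ with $q=\mathbb P(X_1>x)>0$, take $T=\lfloor1/q\rfloor+1$, so that $\tau_T\ge x$. Since $x/\mu(x)$ is nondecreasing, we obtain
$$\mathbb P(X_1>x)\le C\{\mu(x)/x\}^{4/3}.\tag{B.3}$$
The left side equals $\mu'(x)$ almost everywhere. If $\mu(\infty)=\infty$, integrating $\mu'\mu^{-4/3}\le Cx^{-4/3}$ from $x$ to infinity gives $\mu(x)\ge cx$. This contradicts $\mu(x)/x\to0$. So $\mathbb Er^2=\mu(\infty)<\infty$, and (B.3) is the required tail bound.

*Part (b).* If $\mathbb Er^4<\infty$, then $\kappa_r$ converges. Conversely, $\kappa_r=O_p(1)$ implies $\mathbb Er^2<\infty$ by the preceding argument. Then $T^{-1}\sum_tr_t^4=O_p(1)$, which forces $\mathbb Er^4<\infty$ by the strong law.

*The other loss.* By Assumption 3, this loss has the order of $N^{-1}\|\hat\Lambda^*-\Lambda\hat H\|_F^2$. We have $\tilde\Lambda-\Lambda H=(P_{\tilde\Lambda}-I)\Lambda H$. So Proposition 1(b) and the hypothesis on $\hat H$ give $\|\hat H-H\|^2=O_p(1/T+1/N^2)$. By (B.1),
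$$\mathcal D(\hat\Lambda^*)\lesssim_pN^{-1}\|\hat\Lambda^*-\Lambda\hat H\|_F^2\lesssim_p\mathcal D(\hat\Lambda^*)+1/T+1/N^2 .$$
The left inequality follows by projecting on $Q$, and holds for every $\hat H$. ∎

### B.6 Proof of Theorem 3.4

For the oracle version, $s_t=\xi_t\|(I-\Pi)z_t\|/\|\gamma_t\|$. Thus (B.2) holds for $\check\Lambda^*$ with the weights (A.6) and $\theta=1/T$. Lemma A.5 and the central limit theorem for $T^{-1/2}\sum_t(Q^\top\Sigma Q)^{-1/2}v_tg_t^\top$ give the expansion.

For the lower bound, take Gaussian data with $\Sigma=I$. Obtain $\Lambda'$ by adding $a\sqrt N$ times the first column of $Q$ to the first column of $\Lambda$. Then $\mathcal D(\Lambda')$ is of order $a^2$ as $a\to0$.

If $a=(NT)^{-1/2}$, the Kullback–Leibler divergence between the two samples is at most $TNa^2/2=1/2$, its value when the factors are observed. If $a=c/N$ with $c$ small, then $\Sigma'=I+\Lambda\Lambda^\top-\Lambda'\Lambda'^\top$ has eigenvalues in $[1/2,2]$, and $(\Lambda',\Sigma')$ gives the same law as $(\Lambda,I)$. Le Cam's two-point argument yields the two terms of the lower bound. ∎

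## Appendix C: Additional proofs

### C.1 Proof of Lemma A.1

A difference of independent spherically symmetric vectors is spherically symmetric. Hence each $u_{ts}$ has the law of $x_1/\|x_1\|=:(a,b)$, whatever the radii.

Following Hoeffding (1963), write $\mathbf K$ as an average, over permutations, of means over $n=\lfloor T/2\rfloor$ disjoint pairs. By Jensen's inequality, the expectation of any convex function of $\mathbf K$ is at most its value for a mean of $n$ independent copies of $x_1x_1^\top/\|x_1\|^2$.

For every unit vector $v$, we have $\mathbb P(|v^\top h_1|\ge c,\ \|x_1\|\le C)\ge1/2$. Thus $\mathbb Eaa^\top\succeq3c_0I$ for some $c_0>0$. By symmetry, $\mathbb Eba^\top=0$. Since $\mathbb E\|\mathbf K-\mathbb E\mathbf K\|_F^2\le1/n$, the first two claims follow.

Next, $|v^\top b|\le|v^\top w_1|/\|w_1\|$. This is at most $C\|v\|$ times the absolute value of one coordinate of a uniform unit vector in $\mathbb R^{N-m}$. So $\sqrt Nb$ is sub-Gaussian with a bounded constant. For $n$ independent vectors $X_j$ of this kind, the standard net argument gives $\mathbb E\|\sum_jX_jX_j^\top\|\le C(n+N)$ (Vershynin, 2018, Chapter 4). Therefore $\mathbb E\|\mathbf K_{22}\|\le C\delta^2$.

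Finally, for $\|v\|\le1$, the entries of $\sqrt N(v^\top b)a$ are centered and sub-Gaussian, and $N(v^\top b)^2$ is sub-exponential. Exponential moment bounds and a union bound over the $N$ rows give the last two claims. ∎

### C.2 Proof of Lemma A.2

Put
$$\alpha_t=\|h_t\|(\|w_t\|^{-1}+\|w_t\|^{-2}),\qquad\beta_{ts}=1/\sin\angle(x_t,x_s).$$
Both $\|w_t\|^2$ and the squared distance from $x_t$ to the line through $x_s$ stochastically dominate $c\chi^2_{N-m}/N$. So every fixed moment of $\alpha_t$ and $\beta_{ts}$ is bounded for large $N$, and $\max_t\alpha_t=o_p(\sqrt T)$.

The shear $I+U_\perp EU^\top$ has singular values tending to one, so it changes sines of angles by a factor tending to one. Hence, with probability tending to one, throughout the ball and for all $t\ne s$,
$$\|w_t(E)\|\ge\|w_t\|/2,\qquad\|y_t(E)\|\le2\beta_{ts}\|y_t(E)-y_s(E)\|.$$

A dot denotes the derivative at $E$ in a direction $\dot E$ with $\|\dot E\|_F=1$. All bounds below are uniform in $E$ and $\dot E$. By (A.2),
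$$\dot y_t=U_\perp\dot EU^\top y_t-\ell_ty_t,\qquad\ell_t=\frac{w_t(E)^\top\Omega_2^{-1}\dot Eh_t}{\nu_t+w_t(E)^\top\Omega_2^{-1}w_t(E)}.$$
With $E'=(N\Omega_2)^{-1}\dot E$, we have $\|E'\|_F\le C$ and
$$|\ell_t|\le C\alpha_t\min\{1,\|E'^\top w_t(E)\|\}.\tag{C.1}$$
Since $\dot u_{ts}=(I-u_{ts}u_{ts}^\top)(\dot y_t-\dot y_s)/\|y_t-y_s\|$, it follows that
$$\dot u_{ts}=(0,\dot Ea_{ts})+d_{ts},\qquad\|d_{ts}\|\le\|\dot E^\top b_{ts}\|+2\beta_{ts}(|\ell_t|+|\ell_s|).$$

The first bound in (C.1) gives $\operatorname{avg}\|\dot u_{ts}\|^2=O_p(1)$. Thus $\|\dot{\mathbf K}\|_F=O_p(1)$ and $\operatorname{avg}\|u_{ts}(E)-u_{ts}(0)\|^2=O_p(1/T)$. With Lemma A.1, this proves separation and gives
$$\|\mathbf K_{21}(E)\|_F+\|\Theta(E)\|_F=O_p(T^{-1/2}),\qquad\|\mathbf K_{22}(E)\|=O_p(\delta^2).$$

The net bound of C.1 also gives $\|T^{-1}\sum_tw_tw_t^\top\|=O_p(\delta^2)$. Hence $T^{-1}\sum_t\|E'^\top w_t(E)\|^2=O_p(\delta^2)$. The second bound in (C.1) and the Cauchy–Schwarz inequality now yield
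$$\operatorname{avg}\|d_{ts}\|\le\|\mathbf K_{22}(E)\|^{1/2}+(\operatorname{avg}\alpha_t^2\beta_{ts}^2)^{1/2}O_p(\delta)=O_p(\delta).$$
Therefore $\|\dot{\mathbf K}_{21}-\dot E\mathbf K_{11}\|_F=O_p(\delta)$.

Finally, differentiate (A.3). Every term other than $\dot{\mathbf K}_{21}$ and $\dot\Theta\mathbf K_{11}$ contains a factor $\Theta$ or $\mathbf K_{22}$, so
$$\|\dot\Theta\mathbf K_{11}-\dot{\mathbf K}_{21}\|_F\le O_p(\delta)(1+\|\dot\Theta\|_F).$$
Since $\mathbf K_{11}\succeq c_0I$, we conclude that $\|\dot\Theta-\dot E\|_F=O_p(\delta)$. ∎

### C.3 Proof of Lemma A.3

The map $x\mapsto x+\eta(x)$ is a bi-Lipschitz bijection. The Gaussian change of variables formula, as in Ramer (1974), gives
$$\mathbb Ee^{\Psi(X)}=\mathbb E\exp\{\Psi(X+\eta)-X^\top\eta-\tfrac12\|\eta\|^2+\log\det(I+\nabla\eta)\}.$$
Integration by parts gives $\mathbb EX^\top\eta=\mathbb E\operatorname{tr}\nabla\eta$. Also,
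$$|\log\det(I+\nabla\eta)-\operatorname{tr}\nabla\eta|\le d\sum_{k\ge2}\ell^k/k\le d\ell^2 .$$
Jensen's inequality completes the proof. ∎

### C.4 Proof of Lemma A.4

The idea of bounding selection bias by information is due to Russo and Zou (2020), and Bu, Zou and Veeravalli (2020) apply it to one observation at a time. Here the Gaussian matrix $D$ hides the contribution of each period to $\Theta$.

*Step 1: the choice of basis.* For a matrix $\Theta'$, let $\mathcal C(\Theta')$ be the set of partitions with $\bar K$ classes that AHC produces from the rows of $(U+U_\perp\Theta')J$, as $J$ ranges over $\mathbb R^{m\times m}$.

Each $L_1$ distance is the maximum of $2^m$ linear forms in $J$. The output is therefore determined by the signs of at most $4^mN^4$ differences of such forms. A collection of $n$ linear forms on $\mathbb R^d$ has at most $(2n+1)^d$ sign patterns. Hence $|\mathcal C(\Theta')|\le N^C$. By (A.4), $\Pi_{\bar K}\in\mathcal C(\Theta)$ whenever $\mathbf K$ is separated.

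*Step 2: leaving out one period.* Fix $M$ so that $D$ lies in $\mathcal B=\{D':\|D'\|_F\le M/\sqrt T\}$ with probability tending to one. Put
$$V_t=V-h_th_t^\top,\qquad D_t=w_t^\circ h_t^\top V_t^{-1}.$$
Let $\mathcal E_L\in\mathcal F$ be the event on which:

- $V/T$ and all $V_t/T$ have eigenvalues in $[c,C]$;
- all $D_t$ lie in $\mathcal B$;
- the Kendall matrices defining $\Phi$ are separated throughout $\mathcal B$, and $D'\mapsto\Phi(D')-D'$ is $L\delta$-Lipschitz there.

Bounded fourth moments give $\max_t\|h_t\|(1+\|w_t^\circ\|)=O_p(T^{1/4})$. Together with Lemma A.2 for the radius $2M/\sqrt T$, this shows that $\lim_{L\to\infty}\liminf\mathbb P(\mathcal E_L)=1$.

Fix $t$. The vectors $w_s^\circ+D_th_s$, $s\ne t$, are the residuals of the regression that omits period $t$. Let $\Theta_t$ be the value of $\Theta$ computed from these $T-1$ periods. Removing one period changes a Kendall matrix by at most $4/T$ in Frobenius norm. Hence, on $\mathcal E_L$,
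$$\|\Phi(D_t)-\Theta_t\|_F\le C/T.\tag{C.2}$$

Given $\mathcal H$, the three objects $D$, $w_t^\circ$ and $\Theta_t$ are independent. To see this, split $\mathbb R^T$ into three orthogonal subspaces: the span of the regressors, the line spanned by the residual of the $t$-th coordinate vector, and the complement of both. The three objects are functions of the respective projections of the Gaussian matrix $(w_1,\dots,w_T)^\top$.

Moreover, given $\mathcal H$, the vector $w_t^\circ$ is centered normal with covariance at most $\Omega_2$. Define
$$\Psi(D')=c_1N\max_{P\in\mathcal C(\Theta_t+D')}\|PU_\perp w_t^\circ\|^2 .$$
Each $P$ has rank $\bar K$. For a small constant $c_1$, independence and the chi-square moment generating function give
$$\mathbb Ee^{\Psi(D)}\le2^{\bar K/2}N^C.\tag{C.3}$$

*Step 3: putting the period back.* On $\mathcal E_L$, set $\eta(D')=\Phi(\bar D')-\bar D'-\Theta_t$, where $\bar D'$ is the point of $\mathcal B$ nearest to $D'$. This map is $\mathcal F$-measurable and $L\delta$-Lipschitz. Evaluating it at $D_t$ and using (C.2) gives
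$$\sup\|\eta\|_F\le\frac CT+\|D_t\|_F+\frac{2ML\delta}{\sqrt T}\le\frac{C_L\delta}{\sqrt T}(1+\|w_t^\circ\|\|h_t\|).$$

Apply Lemma A.3, conditionally on $\mathcal F$, to the standardized matrix $\Omega_2^{-1/2}DV^{1/2}$. Its dimension is $m(N-m)$. The standardizing map has all singular values of order $\sqrt{NT}$, so it changes the Lipschitz constant by a bounded factor. On $\mathcal E_L$, for large $N$ and $T$, we obtain
$$\mathbb E[\Psi(D+\eta(D))\mid\mathcal F]\le\log\mathbb E[e^{\Psi(D)}\mid\mathcal F]+C_LN\delta^2(1+\|w_t^\circ\|^2\|h_t\|^2).$$

If $D\in\mathcal B$, then $\Theta_t+D+\eta(D)=\Theta$. Take expectations and use Step 1, $\Psi\ge0$, Jensen's inequality and (C.3). Uniformly in $t$,
$$\mathbb E\big[1_{\mathcal E_L\cap\{D\in\mathcal B\}}\|\Pi_{\bar K}U_\perp w_t^\circ\|^2\big]\le C_L(\log N/N+\delta^2).$$

Now sum with the weights $p_t$. Periods with $\omega_t>2$ are negligible, because $\mathbb E[\omega_t1\{\omega_t>2\}\|w_t^\circ\|^2]=O(1/N)$. The remaining part of $w_t$ contributes $\sum_tp_t\omega_t\|Dh_t\|^2=O_p(1/T)$. Markov's inequality, with $L$ large, proves the lemma. ∎

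### C.5 Proof of Lemma A.5

(a) Let $W_0=(U^\top B)^{-1}U^\top$. By (A.1) and (A.4), $\|W_0-B^+\|=O(1/N)$ and $\|W-W_0\|=O_p(T^{-1/2})$. Furthermore,
$$\|\tilde g_t-g_t\|\le\|W_0e_t\|+\|W-W_0\|\|e_t\|,\tag{C.4}$$
where $\mathbb E\omega_t\|W_0e_t\|^2=O(1/N)$ and $\mathbb E\omega_t\|e_t\|^2=O(1)$. This gives the second claim. The third follows because $\langle g,g\rangle$ has mean $I+O(N^{-1/2})$ and entrywise variance $O(\theta)$.

(b) Relabel the periods so that $p_1\ge p_2\ge\cdots$, and put $q=\sum_{t\ge m}p_t$. For $j\le T/m$, let $\sigma_j$ be the smallest eigenvalue of $\sum_{t=(j-1)m+1}^{jm}\omega_t\tilde g_t\tilde g_t^\top$. Then
$$\lambda_{\min}\langle\tilde g,\tilde g\rangle\ge\sum_jp_{jm}\sigma_j,\qquad\sum_jp_{jm}\ge q/m .$$
By (C.4), $\sigma_j$ converges in law, uniformly in $j$, to the smallest eigenvalue of a nonsingular Wishart matrix. So (A.7) gives $\lambda_{\min}\langle\tilde g,\tilde g\rangle\gtrsim_pq$.

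Let $\beta=\langle e,\tilde g\rangle\langle\tilde g,\tilde g\rangle^{-1}$, and let $\beta_0$ solve $\beta_0\tilde g_t=e_t$ for $t\le m$. Then $\|\beta_0\|_F=O_p(1)$. The matrix $\beta-\beta_0$ is the weighted regression coefficient of the response $e_t-\beta_0\tilde g_t$, which vanishes for $t\le m$. Fitted values have no larger weighted norm than the response, so
$$\lambda_{\min}\langle\tilde g,\tilde g\rangle\,\|\beta-\beta_0\|_F^2\le\sum_{t>m}p_t\omega_t\|e_t-\beta_0\tilde g_t\|^2=O_p(q).$$
Thus $\|\beta\|_F=O_p(1)$. The same argument applies to $v_t$.

(c) Write
$$\langle v,\tilde g\rangle=\langle v,g\rangle+N^{-1/2}\langle v,W_0z\rangle+\langle v,e\rangle(W-W_0)^\top .$$
The matrices $(\omega_t-1)v_tg_t^\top$ are independent and centered, with second moments $O(1/N)$. So the first term equals $\sum_tp_tv_tg_t^\top+O_p(\sqrt{\theta/N})$.

The second term equals $N^{-1/2}\Gamma_N+O_p(\sqrt{\theta/N})$, where
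$$\Gamma_N=\mathbb E\,\omega_1v_1(W_0z_1)^\top=Q^\top\Sigma B(B^\top B)^{-1}+o(1).$$
If $\Sigma=\sigma^2I$, then $W_0=B^+$, and changing the sign of $Q^\top z_1$ shows that $\Gamma_N=0$.

For the third term, Hölder's inequality applied along unit vectors gives $\|\mathbb E\omega_1v_1e_1^\top\|=O(N^{-1/2})$. A variance bound then gives $\|\langle v,e\rangle\|=O_p(N^{-1/2}+\sqrt\theta)$. Since $\|W-W_0\|=O_p(T^{-1/2})$ and $\theta\ge1/T$, the third term is $o_p(\sqrt\theta)$. ∎

## References

Bai, J. (2003). Inferential theory for factor models of large dimensions. *Econometrica* 71, 135–171.

Bai, J. and Ng, S. (2002). Determining the number of factors in approximate factor models. *Econometrica* 70, 191–221.

Bonhomme, S. and Manresa, E. (2015). Grouped patterns of heterogeneity in panel data. *Econometrica* 83, 1147–1184.

Bu, Y., Zou, S. and Veeravalli, V. V. (2020). Tightening mutual information-based bounds on generalization error. *IEEE J. Sel. Areas Inf. Theory* 1, 121–130.

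Cen, Z., Yan, H. and Cho, H. (2026). Divide-and-conquer is tail- and anomaly-robust: factor model estimation without moment constraints. arXiv:2611.10358.

Chen, B., Han, Y., Ji, T. and Xu, K. (2026). Estimation and inference for matrix factor models with unknown loading groups. arXiv:2612.15700.

Fan, J., Liu, H. and Wang, W. (2018). Large covariance estimation through elliptical factor models. *Ann. Statist.* 46, 1383–1414.

He, Y., Kong, X., Yu, L. and Zhang, X. (2022). Large-dimensional factor analysis without moment constraints. *J. Bus. Econom. Statist.* 40, 302–312.

He, Y., Liu, D., Pan, G. and Wang, Y. (2024). Penalized principal component analysis for large-dimension factor model with group pursuit. arXiv:2407.19378.

He, Y., Ma, X., Wang, X. and Wang, Y. (2024). Large-dimensional robust factor analysis with group structure. arXiv:2405.07138.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.

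Marden, J. I. (1999). Some robust estimates of principal components. *Statist. Probab. Lett.* 43, 349–359.

Ramer, R. (1974). On nonlinear transformations of Gaussian measures. *J. Funct. Anal.* 15, 166–187.

Russo, D. and Zou, J. (2020). How much does your data exploration overfit? Controlling bias via information usage. *IEEE Trans. Inform. Theory* 66, 302–323.

Tu and Wang (2023). Work on latent groups in factor loadings, cited here as described in He, Ma, Wang and Wang (2024).

Tyler, D. E. (1987). A distribution-free M-estimator of multivariate scatter. *Ann. Statist.* 15, 234–251.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
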